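# How Much Must Be Assumed About the Covariates to Validate a Measurement Error Model? An Optimal Test for Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The model validity test of Kukush and Mandel rests on a central limit theorem for the error variance in a functional errors-in-variables regression. That theorem needs a fixed number $m$ of covariates, a nonsingular limiting Gram matrix and convergent design moments. We construct an estimator that needs none of these. For every design and every $m\le n/2$, its error is of order at most $\sqrt{m/n}/\log^2(3m)$, and no estimator or test has a better worst-case order. A bound on the regression parameter then yields a test with a guaranteed level in finite samples. The same estimator is asymptotically normal, with the classical variance, for up to $n/\log^4n$ covariates, provided the smallest signal-to-noise ratio of the design is large compared with $\sqrt{m/n}$. Only fourth moments of the errors are used.

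## 1. INTRODUCTION

A fitted regression leaves residuals because the instruments are imprecise, and possibly also because the equation is incomplete. If the precision of the instruments is known, one can try to tell the two causes apart. Consider the model

$$y_i=c^Tx_i+e_i,\qquad w_i=x_i+\delta_i,\qquad i=1,\dots,n,\tag{1}$$

where only $(y_i,w_i)$ is observed, the vectors $x_i\in\mathbf R^m$ are nonrandom, and $S=\mathbf{Cov}(\delta_i)$ is known. If $\sigma^2=\mathbf{Var}(e_i)$ exceeds the level $\sigma_0^2$ attributable to measurement, something is missing from the equation.

Kukush and Mandel [1] turned this observation into their MEM-V test. Their main theorem states that the adjusted least squares estimator of $(c,\sigma^2)$ is consistent and asymptotically normal, with an estimable sandwich covariance. Like the classical results [2, 3], it keeps $m$ fixed and requires $n^{-1}\sum x_ix_i^T$ to have a nonsingular limit.

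These requirements concern the part of the model that nobody sees. They also conflict with the purpose of the test, since a researcher who fears omitted covariates will include many, some of them weak or nearly collinear. Then $c$ may be impossible to estimate. We show that $\sigma^2$ can still be estimated, and we find the optimal order of accuracy:

$$\psi_{n,m}=\frac{\sqrt{m/n}}{\log^2(3m)}.\tag{2}$$

For fixed $m$ this is the usual order $n^{-1/2}$. It tends to zero even when $m$ is proportional to $n$. Table 1 compares the results for $\sigma^2$.

Table 1. Assumptions and conclusions

| | Theorem of [1] | Theorem 1, statement 1 | Theorem 1, statement 4 |
|---|---|---|---|
| Number of covariates | fixed | $m\le n/2$ | $m=O(n/\log^4n)$ |
| Matrix $n^{-1}\sum x_ix_i^T$ | nonsingular limit | arbitrary | nonsingular, $\gg\sqrt{m/n}\,S$ |
| Higher design moments | restricted | arbitrary | arbitrary |
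| Order of error moments | above 4 | 4 | 4 |
| Conclusion | Wald test | optimal rate (2) | Wald test |

Most work on many error-prone covariates concerns the parameter $c$. Sparse vectors are estimated in [4, 5] under restricted eigenvalue conditions, and inference on coefficients or linear functionals is developed in [6–8]. The recent paper [9] allows decaying spectra, but studies prediction under vanishing measurement error. Residual variance with exactly observed random covariates is treated in [10, 11], and [11] already uses polynomial approximation to handle an ill-conditioned covariance. General bias reduction [12] covers functionals of an inverse matrix whose eigenvalues are bounded away from zero. We know of no earlier determination of the optimal rate for $\sigma^2$ in (1) with growing $m$.

Our construction uses Stefanski's idea of cancelling measurement error with imaginary noise [13, 14]. This cancellation is exact for normal errors. We combine it with a spectral filter and prove that it remains accurate without normality. The logarithmic gain and the moment-matching lower bound follow the pattern of [15–17] for nonsmooth functionals.

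Section 2 defines the estimator and two tests, and Section 3 describes their optimality. Formal statements and proofs are in Appendices 1 and 2.

Below, $X$ and $W$ have rows $x_i^T$ and $w_i^T$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\succeq$ for the semidefinite order. The superscripts $T$, $*$ and $+$ denote the transpose without conjugation, the conjugate transpose and the pseudo-inverse. Real and imaginary parts of matrices are taken entrywise.

## 2. TESTING THE ERROR VARIANCE UNDER AN ARBITRARY DESIGN

### 2.1. Model and Error Conditions

Throughout, $1\le m\le n/2$ and the errors satisfy two conditions.

(i) The sequences $(e_i)$ and $(\delta_i)$ are i.i.d., centered and mutually independent. The variance $\sigma^2>0$ is unknown. The matrix $S\ne0$ is known and may be singular.

(ii) For a constant $K\ge3$ and every real symmetric matrix $A$,
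$$\mathbf Ee_1^4\le K\sigma^4,\qquad \mathbf{Var}(\delta_1^TA\delta_1)\le K\operatorname{tr}(ASAS).$$

**Remark 1.** For a fixed error law, (ii) just means that fourth moments are finite. It holds with $K$ independent of $m$ if $e_1$ has bounded kurtosis and $\delta_1$ is a linear image of independent standardized variables with bounded fourth moments. Normal errors with any covariance are included.

Put
$$\varepsilon_i=e_i-c^T\delta_i,\qquad \tau^2=\sigma^2+c^TSc,\qquad N=\sqrt{mn},\qquad \Lambda=\log(3m).$$
The *strength* $\lambda(X)$ of the design is the largest $\lambda\ge0$ such that $X^TX\succeq\lambda NS$. Under the conditions of [1] it is of order $\sqrt n$. Here it may be zero.

### 2.2. A Uniformly Consistent Estimator

Fix a small constant $a>0$, depending only on $K$, and let $T=a\Lambda$. With $\operatorname{sinc}x=\sin x/x$, define the entire function

$$f(s)=\exp(-Ts)\,\operatorname{sinc}^{2j}\!\big(T\sqrt s/j\big).\tag{3}$$

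We take $j=1$. Larger integers $j$ are needed only for Appendix 2.

Let $\Pi$ be the orthogonal projector onto the complement of $W\ker S=X\ker S$. It removes the covariates that are observed without error. For a complex $n\times m$ matrix $V$, put

$$F(V)=\Pi\,f\big(N^{-1}\Pi VS^+V^T\Pi\big).\tag{4}$$

The matrix $F(X)$ is a smoothed version of the projector onto the least squares residuals. Thus $y^TF(X)y/\operatorname{tr}F(X)$ would estimate $\sigma^2$ if $X$ were known.

Generate independent vectors $\delta_i'\sim N(0,S)$, independent of the data, and let $V$ have rows $(w_i+\mathrm i\delta_i')^T$. The total perturbation $\eta_i=\delta_i+\mathrm i\delta_i'$ satisfies

$$\mathbf E\eta_i=0,\qquad \mathbf E\eta_i\eta_i^T=0.\tag{5}$$

Define

$$\check\sigma^2=\frac{\operatorname{Re}\,y^TF(V)y}{\max\{n-m,\ \operatorname{Re}\operatorname{tr}F(V)\}},\qquad \hat\sigma^2=\operatorname{med}(\check\sigma^2\mid y,W).\tag{6}$$

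The (lower) median is taken over the simulated noise, so $\hat\sigma^2$ is a function of the data alone.

By Theorem 1, for every design and every $c$,

$$\mathbf P\big(|\hat\sigma^2-\sigma^2|>C_\alpha\tau^2\psi_{n,m}\big)\le\alpha.\tag{7}$$

Suppose that $c^TSc\le B$ with $B$ known. To test $H_0:\sigma^2\le\sigma_0^2$, use the rule

$$\text{reject }H_0\ \text{ if }\ \hat\sigma^2>\sigma_0^2+C_\alpha(\sigma_0^2+B)\psi_{n,m}.\tag{8}$$

By (7), its level is at most $\alpha$ for every $n$. If $C_\alpha\psi_{n,m}\le1/2$, then (7) also gives power at least $1-\alpha$ whenever

$$\sigma^2>\sigma_0^2+4C_\alpha(\sigma_0^2+B)\psi_{n,m}.\tag{9}$$

**Remark 2.** In [1], the Gleser–Hwang effect [18] is cited as an obstacle to non-asymptotic tests. Rule (8) avoids it through the bound $B$, and with an unrestricted design some such bound is necessary. To see this, take normal errors, $m=1$, $\sigma=\sigma_0$, $c=t/s$, and draw $x_i$ from $N(0,s^2)$. As $s\to0$, this mixture of null models converges in total variation to the model with $X=0$ and error variance $\sigma_0^2+t^2$.

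### 2.3. Asymptotic Normality and the Wald Test

Suppose now that $m=O(n/\log^4n)$ and $\lambda(X)\to\infty$. Then no bound $B$ is needed. The same estimator is asymptotically normal with variance $v^2/n$, where $v^2=\mathbf{Var}(\varepsilon_1^2)$ is the variance found in [1].

To estimate $v$, let $\tilde c=(W^TW-nS)^+W^Ty$, $r_i=y_i-\tilde c^Tw_i$ and $RSS=\sum r_i^2$. Let $\hat\lambda$ be the largest real number with $W^TW-nS\succeq\hat\lambda NS$. Define $\hat v^2$ as the sample variance of

$$\min\{r_i^2,\ \hat q\,RSS/n\},\qquad\text{where }\ \hat q=\max\{1,\min(\hat\lambda,\sqrt{n/m})\}.\tag{10}$$

With $z_\alpha$ the upper normal quantile, the Wald rule is

$$\text{reject }H_0\ \text{ if }\ \hat\sigma^2>\sigma_0^2+z_\alpha\hat v/\sqrt n.\tag{11}$$

Under the conditions of Theorem 1, statement 4, its rejection probability is $\Phi(\sqrt n(\sigma^2-\sigma_0^2)/v-z_\alpha)+o(1)$, where $\Phi$ is the standard normal distribution function. This is the power of the corresponding test with $c$ known.

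A linear functional $b^Tc$ can be estimated by

$$\hat c_b=\operatorname{med}\big(\operatorname{Re}\,b^T(V^TV)^+V^Ty\mid y,W\big).\tag{12}$$

Theorem 1 expands $\hat\sigma^2$ and $\hat c_b$ in the estimating functions of [1]. Hence finitely many of them are jointly asymptotically normal, with the sandwich covariance, whenever the leading sums satisfy Lindeberg's condition. Under the assumptions of [1], this reproduces the joint limit law proved there.

**Remark 3.** A new estimator is necessary. The estimator in [1] is $RSS/n-\tilde c^TS\tilde c$. If $c=0$ and $W^TW-nS$ is positive definite, it is at most the mean squared ordinary least squares residual, which is $(1-m/n)\sigma^2+O_P(\sigma^2n^{-1/2})$. It therefore loses $\sqrt n$-consistency once $m/\sqrt n\to\infty$.

## 3. WHAT NO TEST CAN DETECT

Fix $\sigma_0^2>0$, $B>0$ and $\alpha\in(0,1/2)$. Consider all models satisfying (i), (ii), $c^TSc\le B$ and $\lambda(X)\ge\lambda$. Let $\Delta^*(n,m,\lambda)$ be the infimum of those $\Delta$ for which some test of
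$$\sigma^2\le\sigma_0^2\quad\text{against}\quad\sigma^2\ge\sigma_0^2+\Delta$$
has both error probabilities at most $\alpha$ over this class.

Theorem 2 gives
$$\Delta^*(n,m,0)\asymp\psi_{n,m}$$
uniformly over $1\le m\le n/2$. Thus (8) is optimal up to a constant factor. So is (7), because a better estimator would give a better test.

For small positive $\lambda$, the rate improves by a power of $m$ whose exponent is of order $\sqrt\lambda$. When $m\to\infty$, this is still slower than $n^{-1/2}$. The condition $\lambda(X)\to\infty$ in Section 2.3 therefore cannot be replaced by a small positive lower bound.

## CONCLUSION

The validity of a measurement error model can be tested without identifying its regression parameter.

- With no condition on the covariates, the smallest detectable excess variance has order $\sqrt{m/n}/\log^2(3m)$.
- If the design strength diverges, however slowly, the classical normal limit holds for up to $n/\log^4n$ covariates.
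- One estimator serves in both situations.

The constants are not optimized, and we have not studied the procedure numerically. The exact constant in the rate and the exact exponent for positive $\lambda$ remain open.

## APPENDIX 1: PROPERTIES OF THE ESTIMATORS

In asymptotic statements, everything except $K$ and $a$ may depend on $n$. Two more conditions will be used.

(iii) $m=O(n/\log^4n)$, the matrix $X^TX$ is nonsingular, and $\lambda(X)\to\infty$.

(iv) The variables $\varepsilon_1^4/\tau^4$ are uniformly integrable in $n$, and $v/\tau^2$ is bounded away from zero.

For fixed $c$ and fixed error laws, (iv) only says that $v>0$.

**Theorem 1.** *Assume (i) and (ii). There is $a_0(K)>0$ such that the following statements hold for each fixed $a\in(0,a_0]$.*

1. *For every $\alpha\in(0,1)$, inequality (7) holds for all $1\le m\le n/2$, all $X$ and all $c$. The constant $C_\alpha$ depends only on $\alpha,K,a$.*

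2. *Under (iii),*
$$\hat\sigma^2-\sigma^2=\frac1n\sum_{i=1}^n(\varepsilon_i^2-\tau^2)+o_P(\tau^2n^{-1/2}).$$

3. *Under (iii), let $b\neq0$ be nonrandom, $\gamma=(X^TX)^{-1}b$ and $s_b^2=\gamma^T(X^TX+nS)\gamma$. Then*
$$\hat c_b-b^Tc=\gamma^T\sum_{i=1}^n(w_i\varepsilon_i+Sc)+o_P(\tau s_b).$$

4. *Under (iii) and (iv), $\hat v/v\to1$ in probability and $\sqrt n(\hat\sigma^2-\sigma^2)/\hat v\to^dN(0,1)$.*

The proof adds the complex noise to $X$ one row at a time. Lemmas 1 and 2 control the spectrum along the way. Lemma 3 shows that the residual sum of squares is nearly a martingale, and a contour integral transfers this to (4).

Rescale $y$ so that $\tau=1$. Constants $C$ depend only on $K$, and constants $C_t$ may also depend on $t$ and $a$.

Write $S=LL^T$, where $L$ has full column rank $p\le m$. Then $\delta_i=L\xi_i$ and $\delta_i'=L\xi_i'$, where $\xi_i$ and $\xi_i'$ have identity covariance. Let $\Xi,\Xi'$ be the matrices with these rows. Condition (ii) gives $\mathbf E(u^T\xi_i)^4\le C|u|^4$ and $\mathbf{Var}|\xi_i|^2\le Kp$. For complex $u$ and complex symmetric $G$, it also gives

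$$\mathbf E|\eta_i^Tu|^4\le C|L^Tu|^4,\qquad \mathbf E|\eta_i^TG\eta_i|^2\le C\|L^TGL\|_F^2.\tag{A1}$$

In the second bound, the means of the two quadratic forms cancel.

We may assume $\ker X\cap\ker S=\{0\}$, since deleting this subspace changes neither (4) nor (6). The remaining dimension is $m'\le m$, with $m'=m$ under (iii). Then $D_M=X^TX+MS$ is positive definite for $M>0$, and $\|L^TD_M^{-1/2}\|\le M^{-1/2}$.

Let $\pi$ be an independent uniform permutation of $1,\dots,n$. Let $V_k$ have rows $(x_i+\eta_i)^T$ for $i\in\{\pi(1),\dots,\pi(k)\}$ and rows $x_i^T$ otherwise. Thus $V_0=X$ and $V_n=V$. Put
$$G_k(z)=(V_k^TV_k-zS)^{-1},\qquad R_k(z)=I-V_kG_k(z)V_k^T,\qquad g_k=V_k^T(y-V_kc).$$

We use three known inequalities.

- **Geometric Brascamp–Lieb inequality** [19], in Gaussian form. Let unit vectors $u_i$ and weights $p_i>0$ satisfy $\sum p_iu_iu_i^T=I$, and let $g$ be a standard normal vector. Then $\mathbf E\prod f_i(u_i^Tg)^{p_i}\le\prod(\mathbf Ef_i(u_i^Tg))^{p_i}$ for measurable $f_i\ge0$.
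- **Matrix Rosenthal inequality** [20]. For a sum $Z$ of independent centered matrices $Z_i$, with both dimensions at most $m$,
$$\mathbf E\|Z\|^2\le C\Lambda\max(\|\mathbf EZZ^T\|,\|\mathbf EZ^TZ\|)+C\Lambda^2\,\mathbf E\max_i\|Z_i\|^2.$$
- **Gaussian singular values** [21]. With probability at least $1-2\exp(-s^2/2)$, all singular values of an $n\times p$ standard normal matrix, $p\le n$, lie within $\sqrt p+s$ of $\sqrt n$.

**Lemma 1.** *Let $Y$ be an $n\times p$ matrix with i.i.d. centered rows $Y_i^T$ of identity covariance, where $\mathbf E(u^TY_i)^4\le C|u|^4$. Let $P$ be a nonrandom orthogonal projector of rank at least $n-m$. Then*
$$\mathbf E\Big(n-CN-\min_{|u|=1}|PYu|^2\Big)_+\le C\sqrt n .$$

*Proof.* We adapt Oliveira's smoothing argument [22] to allow a projector. The characteristic function $\phi$ of $b^TY_1$ satisfies
$$|\phi(x)|\le\tfrac12(1+|\phi(x)|^2)\le1-\tfrac12x^2|b|^2+Cx^4|b|^4 .$$
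Let $s=\sqrt{m/n}$. Apply the Brascamp–Lieb inequality on the range of $P$, with the normalized nonzero columns of $P$ and weights $P_{ii}$. Since $|\phi|\le|\phi|^{P_{ii}}$,
$$\mathbf E\exp(-s|PYb|^2)=\mathbf E\prod_i\phi\big(\sqrt{2s}\,(Pg)_i\big)\le\exp\Big(-s|b|^2\sum_iP_{ii}^2+Cm|b|^4\Big).$$
Also $\sum P_{ii}^2\ge\sum(2P_{ii}-1)\ge n-2m$. Hence $\mathbf E\exp H(b)\le1$ for
$$H(b)=s(n-2m)|b|^2-s|PYb|^2-Cm|b|^4 .$$

Let $\mu_u=N(u,I/p)$ and $Z=\int\exp H\,d\mu_0$. The entropy inequality gives $\int H\,d\mu_u\le p/2+\log Z$ for all unit $u$ simultaneously. As $\int|b|^2d\mu_u=2$ and $\int|b|^4d\mu_u\le C$, we obtain
$$|PYu|^2\ge2n-\|Y\|_F^2/p-CN-s^{-1}\log Z .$$
Finally, $\mathbf E(\log Z)_+\le\mathbf EZ\le1$, $s^{-1}\le\sqrt n$, and $\|Y\|_F^2/p$ has mean $n$ and variance at most $Cn$. ∎

**Lemma 2.** *There is $C_0=C_0(K)>0$ with the following property. Let $N\le M\le n$, $t\ge4$ and $h=C_0+t/\sqrt m$. On an event $\mathcal E_t$ of probability at least $1-C/t$, for all $k$ and $i$,*

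$$\operatorname{Re}V_k^TV_k\pm\operatorname{Im}V_k^TV_k\succeq-hNS,\tag{A2}$$
$$\operatorname{Re}V_k^TV_k\succeq\tfrac12X^TX-t(N+m\Lambda^2)S,\tag{A3}$$
$$g_k^*D_M^{-1}g_k\le tN^2/M,\qquad \eta_i^*D_M^{-1}\eta_i\le t.\tag{A4}$$

*Proof.* Condition on $\pi$. By (5), both $V_k^TV_k$ and $g_k$ are martingales when $e$ is included in the initial $\sigma$-field. Let $P$ project onto the orthogonal complement of the columns of $X$.

With $Y=(\Xi\pm\Xi')/\sqrt2$, the left side of (A2) at $k=n$ equals
$$(X+\sqrt2YL^T)^T(X+\sqrt2YL^T)-2L\Xi'^T\Xi'L^T\succeq2L(Y^TPY-\Xi'^T\Xi')L^T.$$
The Gaussian bound gives $\mathbf E(\|\Xi'\|^2-n-3N)_+\le C\sqrt n$. Together with Lemma 1, this shows that for a suitable $C_0$ the submartingale
$$\sup_{\beta^TS\beta=1}\big(-\beta^T(\operatorname{Re}V_k^TV_k\pm\operatorname{Im}V_k^TV_k)\beta-C_0N\big)_+$$
has terminal mean at most $C\sqrt n$. Doob's inequality proves (A2). Vectors $\beta\in\ker S$ need no argument, because $V_k\beta=X\beta$ for them.

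For (A3), put $u=L^T\beta$. Completing the square gives
$$\beta^T(\operatorname{Re}V^TV-\tfrac12X^TX)\beta\ge|P\Xi u|^2-|(I-P)\Xi u|^2-|\Xi'u|^2 .$$
Let $o_i^T$ be the rows of a matrix whose columns form an orthonormal basis of the column space of $X$. Then $\|(I-P)\Xi\|=\|\sum o_i\xi_i^T\|$. The variance parameter of this sum is at most $m$, and
$$\mathbf E\max_i|o_i|^2|\xi_i|^2\le p+\Big(Kp\sum_i|o_i|^4\Big)^{1/2}\le Cm .$$
The Rosenthal inequality gives $\mathbf E\|(I-P)\Xi\|^2\le Cm\Lambda^2$. Lemma 1 and the same submartingale argument now prove (A3).

The vector $g_n=\sum(x_i+\eta_i)(e_i-\eta_i^Tc)$ has independent centered summands. By Cauchy–Schwarz and $M\le n$,
$$\mathbf Eg_n^*D_M^{-1}g_n\le C\sum_i(x_i^TD_M^{-1}x_i+m/M)\le CN^2/M .$$
Doob's inequality gives the first part of (A4). For the second, Chebyshev's inequality and a union bound give $\max_i(|\xi_i|^2+|\xi_i'|^2)\le tN$ except with probability $C/t^2$. ∎

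These bounds control the resolvents. Let $\Omega$ be the set of numbers $\omega=\beta^*V_k^TV_k\beta/N$, where $0\le k\le n$ and $\beta$ is complex with $\beta^*S\beta=1$. On $\mathcal E_t$, (A2) places $\Omega$ in the sector
$$\mathcal S=\{\omega:\ \operatorname{Re}\omega+h\ge|\operatorname{Im}\omega|\},$$
and (A3) gives $\beta^*D_N\beta\le C_t(N+m\Lambda^2)(1+|\omega|)$.

If $\operatorname{dist}(\zeta,\Omega)\ge1/2$, then $1+|\omega|\le3(1+|\zeta|)|\omega-\zeta|$. Therefore
$$\beta^*D_N\beta\le C_t(1+m\Lambda^2/N)(1+|\zeta|)\,\big|\beta^*(V_k^TV_k-N\zeta S)\beta\big|.$$
This also holds on $\ker S$. Hence, for such $\zeta$,

$$\|D_N^{1/2}G_k(N\zeta)D_N^{1/2}\|\le C_t(1+m\Lambda^2/N)(1+|\zeta|).\tag{A5}$$

**Lemma 3.** *Fix $z\in\mathbf C$, a vector $b$, $A\ge1$ and $M\in[N,n]$. Put $D=D_M$, $\kappa=N/M$ and $\nu=m\Lambda/M$. Let $\bar y=X\bar c+\bar e$, where $\bar c$ is nonrandom with $|L^T\bar c|\le2$, and $\bar e$ is independent of $(\eta,\pi)$ with $\mathbf E|\bar e|^2\le4n$. Define*
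$$\beta_k=G_k(z)(V_k^T\bar y+b),\qquad Q_k=\bar y^T\bar y-(V_k^T\bar y+b)^T\beta_k .$$
*Let $\mathcal A$ be the event that, for all $k$ and $i$,*

$$\|D^{1/2}G_k(z)D^{1/2}\|\le A,\qquad |D^{1/2}(\beta_k-\bar c)|\le AN/\sqrt M,\qquad \eta_i^*D^{-1}\eta_i\le A.\tag{A6}$$

*Then*
$$\mathbf E\,1_{\mathcal A}\Big|Q_n-Q_0-\sum_i\big[(\eta_i^T\bar c)^2-2\bar e_i\eta_i^T\bar c\big]\Big|\le CA^C\sqrt n\,(\kappa+\sqrt\nu+\nu).$$

*Proof.* In this proof, $\lesssim$ hides a factor $CA^C$. At step $k$ write $i=\pi(k)$, $x=x_i$, $\eta=\eta_i$, $G=G_{k-1}(z)$ and $d=\beta_{k-1}-\bar c$. Put
$$r=\bar e_i-x^Td,\quad s=\eta^T\beta_{k-1},\quad \rho=1-x^TGx,\quad u=\eta^TGx,\quad q=\eta^TG\eta .$$

*The increment.* The number $Q_k$ is the stationary value of
$$(\bar y-V_k\beta)^T(\bar y-V_k\beta)-z\beta^TS\beta-2b^T\beta .$$
Let $U=(x,\eta)$, $\mathbf a=(r,-s)^T$ and $J=\begin{pmatrix}0&1\\1&1\end{pmatrix}$. At $\beta=\beta_{k-1}+\beta'$, this polynomial equals
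$$Q_{k-1}+\beta'^TG^{-1}\beta'+(\mathbf a-U^T\beta')^TJ(\mathbf a-U^T\beta').$$
By the Woodbury identity,
$$Q_k-Q_{k-1}=\mathbf a^T(J^{-1}+U^TGU)^{-1}\mathbf a=\frac{\rho s^2-2(1+u)rs-qr^2}{\chi},\qquad\chi=(1+u)^2+\rho q .$$
Here $\chi=\det(I+JU^TGU)$ and $1/\chi=\det(I-JU^TG_k(z)U)$. Thus $|\rho|,|u|,|q|,|1/\chi|\lesssim1$ on $\mathcal A$.

Set $Z_k=\rho s^2-2(1-u)rs$. Direct calculation gives
$$\chi(Q_k-Q_{k-1}-Z_k)=-qr^2-(\chi-1)\rho s^2-2rs\big[(1+u)u^2-(1-u)\rho q\big].$$
Consequently, on $\mathcal A$,

$$|Q_k-Q_{k-1}-Z_k|\lesssim(|q|+|u|^2)|r|^2+(|u|+|q|)|s|^2.\tag{A7}$$

*Moment bounds.* Let $I_k$ indicate that the first two bounds in (A6) hold at index $k-1$. It is determined by $\bar e$ and the first $k-1$ steps, and it equals one on $\mathcal A$. Put $\ell=x^TD^{-1}x$, so that $\ell\le1$ and $\mathbf E\ell\le m/n$. When $I_k=1$, we have $|\rho-1|\lesssim\ell$. Integrating over the new vector $\eta$ alone, (A1) gives

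$$\mathbf E_\eta|u|^4\lesssim\ell^2/M^2,\quad \mathbf E_\eta|q|^2\lesssim\kappa^2/n,\quad \mathbf E_\eta|s|^4\lesssim1,\quad \mathbf E_\eta|\eta^Td|^4\lesssim\kappa^4.\tag{A8}$$

Given the past, $\pi(k)$ is uniform on $n-k+1$ indices. Using both $|Xd|\le|D^{1/2}d|$ and $|x^Td|^2\le\ell|D^{1/2}d|^2$, we get

$$\sum_k\mathbf EI_k|x^Td|^2\lesssim\frac{N^2}M\sum_k\min\Big(\frac1{n-k+1},\frac mn\Big)\le n\nu.\tag{A9}$$

It follows that $\sum\mathbf EI_k|r|^2\lesssim n(1+\nu)$.

Since $1/M\le\kappa/\sqrt n$ and $m/M\le\kappa^2$, (A8) yields
$$I_k\mathbf E_\eta(|q|+|u|^2)\lesssim\kappa/\sqrt n,\qquad \mathbf EI_k(|u|+|q|)|s|^2\lesssim\kappa/\sqrt n .$$
The right sides of (A7), multiplied by $I_k$, therefore have total expectation $\lesssim\kappa\sqrt n(1+\nu)$.

*The martingale part.* Let $s_0=\eta^T\bar c$ and $Z_k^0=s_0^2-2\bar e_is_0$. By (5), the variables $I_k(Z_k-Z_k^0)$ are martingale differences. Moreover,
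$$Z_k-Z_k^0=(\rho-1)s^2+(s^2-s_0^2)+2urs+2(x^Td)s-2\bar e_i\eta^Td .$$
By (A8) and (A9), the summed second moments of these five terms, each multiplied by $I_k$, are respectively
$$\lesssim\ m,\quad n\kappa^2,\quad n(1+\nu)/M,\quad n\nu,\quad n\kappa^2 .$$
Their total is $\lesssim n(\kappa^2+\nu)$. Orthogonality of martingale differences and $\kappa\le1$ complete the proof. ∎

*Proof of Statement 1.* We allow any integer $j\ge1$ in (3). Eliminating the directions in $\ker S$ by block inversion, and then using the Woodbury identity, gives

$$R_k(z)=z\,\Pi\,(zI-\Pi V_kS^+V_k^T\Pi)^{-1},\qquad \operatorname{tr}R_k(z)=n-m'-z\operatorname{tr}SG_k(z).\tag{A10}$$

For $z\ne0$, the inverse in (A10) exists exactly when $G_k(z)$ does. Thus on $\mathcal E_t$ the spectrum of $N^{-1}\Pi V_kS^+V_k^T\Pi$ lies in $\mathcal S$.

Let $\Gamma$ consist of the rays $\zeta=-h-1+s(1\pm\mathrm i)$, $s\ge0$, oriented positively around $\mathcal S$. Its distance from $\mathcal S$ exceeds $1/2$. Since $|\operatorname{sinc}z|\le\exp|z|$,

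$$|f(\zeta)|\le\exp\big(T(2\sqrt{|\zeta|}-\operatorname{Re}\zeta)\big).\tag{A11}$$

This decay allows the contour to be closed on the right, and Cauchy's formula gives

$$F(V_k)=\frac1{2\pi\mathrm i}\int_\Gamma f(\zeta)R_k(N\zeta)\frac{d\zeta}\zeta.\tag{A12}$$

Take $a_0=1/(10C_0+30)$. Using $2\sqrt{|\zeta|}\le4+|\zeta|/4$ and the boundedness of $\Lambda/\sqrt m$, we find on $\Gamma$ that

$$|f(\zeta)|\le\exp\big(T(2h+6)-Ts/2\big)\le C_t\,m^{1/5}\exp(-as/2).\tag{A13}$$

Now apply Lemma 3 twice, with $M=N$ and $z=N\zeta$, $\zeta\in\Gamma$.

First take $(\bar c,\bar e,b)=(c,e,0)$. Then $Q_k=y^TR_k(z)y$ and $\beta_k-c=G_k(z)(g_k+zSc)$. By (A4) and (A5), $\mathcal E_t\subset\mathcal A$ with $A=C_t\Lambda^2(1+|\zeta|)^2$. The explicit sum in Lemma 3 has independent centered terms and second moment at most $Cn$.

Next take $\bar c=0$, $\bar e=0$ and $b=NL_l$, where $L_l$ is a column of $L$. Then $Q_k=-N^2L_l^TG_k(z)L_l$. The same $A$ works, because $|D_N^{-1/2}b|\le\sqrt N$. Summing over the $p\le N$ columns controls the trace in (A10).

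As $\kappa=1$ and $\nu\le\Lambda$, the two applications give
$$\mathbf E1_{\mathcal E_t}\big(|y^T(R_n-R_0)y|+|\operatorname{tr}(R_n-R_0)|\big)\le C_t\Lambda^C(1+|\zeta|)^C\sqrt n .$$
Integrating by means of (A12) and (A13), we obtain

$$\mathbf E1_{\mathcal E_t}\big(|y^T(F(V)-F(X))y|+|\operatorname{tr}(F(V)-F(X))|\big)\le C_t\,m^{1/4}\sqrt n.\tag{A14}$$

It remains to study $F(X)$. This matrix is real symmetric, with $0\preceq F(X)\preceq I$ and $\operatorname{tr}F(X)\ge n-m$. Put $X_1=\Pi XL(L^TL)^{-1}$. Then
$$X_1X_1^T=\Pi XS^+X^T\Pi,\qquad \Pi Xc=X_1L^Tc,\qquad |X_1u|^2=\min_{L^T\beta=u}|X\beta|^2\ge\lambda(X)N|u|^2 .$$
Hence $y^TF(X)y-\sigma^2\operatorname{tr}F(X)$ has mean
$$\mu=(Xc)^TF(X)Xc\le N\sup_{s\ge\lambda(X)}sf(s)$$
and variance at most $C(n+\mu)$.

The denominator in (6) is at least $n/2$, and taking the maximum there cannot move it further from $\operatorname{tr}F(X)$. Choose $t$ large and apply Markov's inequality to (A14). With probability at least $1-\alpha/2$,

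$$|\check\sigma^2-\sigma^2|\le C_\alpha\sqrt{m/n}\,\Big(\sup_{s\ge\lambda(X)}sf(s)+m^{-1/4}\Big),\tag{A15}$$

where $C_\alpha$ does not depend on $j$.

If the conditional median violates (A15), then $\check\sigma^2$ violates it with conditional probability at least $1/2$. So $\hat\sigma^2$ satisfies (A15) with probability at least $1-\alpha$. For $j=1$ we have $sf(s)\le T^{-2}$, which proves (7).

*Proof of Statement 2.* Take $M=\min(\lambda(X)N,n)$. Condition (iii) gives $m\Lambda^2=O(N)$, $\kappa\to0$ and $\nu\to0$. Also $D_M\preceq2X^TX\preceq2D_N$. For fixed $t$ and large $n$, (A3) yields

$$\operatorname{Re}V_k^TV_k\succeq D_M/8\quad\text{on }\mathcal E_t.\tag{A16}$$

Lemma 3 therefore applies with $z=0$, $b=0$, $(\bar c,\bar e)=(c,e)$ and $A=C_t$. Here $Q_0=e^TR_0(0)e=|e|^2-m\sigma^2+O_P(\sqrt m)$. Since $t$ is arbitrary,

$$y^TR_n(0)y=\sum_i(e_i-\eta_i^Tc)^2-m\sigma^2+o_P(\sqrt n).\tag{A17}$$

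We next compare $F(V)$ with $R_n(0)$. By (A16), $\operatorname{Re}\omega\ge1/(8\kappa)$ on $\Omega$. Let $\Gamma'$ bound the part of the region inside $\Gamma$ where $\operatorname{Re}\zeta\ge1/(16\kappa)$. Deforming (A12) past its simple pole at zero gives
$$F(V)-R_n(0)=\frac1{2\pi\mathrm i}\int_{\Gamma'}f(\zeta)R_n(N\zeta)\frac{d\zeta}\zeta .$$
Terms independent of $\zeta$ may be subtracted from $R_n$, since $\int_{\Gamma'}f(\zeta)\,d\zeta/\zeta=0$. We have
$$y^TR_n(z)y=(y-Vc)^T(y-Vc)-zc^TSc-(g_n+zSc)^TG_n(z)(g_n+zSc).$$
By (A4), (A5) and (A10), the terms involving $z$ in this expression and in $\operatorname{tr}R_n(z)$ are at most $C_tN|\zeta|^3$ in modulus on $\Gamma'$.

For large $n$, we also have $|\zeta|\le2\operatorname{Re}\zeta$ and $|f(\zeta)|\le\exp(-T\operatorname{Re}\zeta/2)$ there. Both contour integrals are thus bounded by
$$C_tN\exp\big(-T/(64\kappa)\big)=C_t\sqrt{mn}\,(3m)^{-a/(64\kappa)}=o(\sqrt n).$$

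Since $\operatorname{tr}R_n(0)=n-m$, taking real parts in (A17) gives

$$\sqrt n(\check\sigma^2-\sigma^2)=\frac1{\sqrt n}\sum_i(\varepsilon_i^2-1)+U_n+o_P(1),\tag{A18}$$

where $U_n=n^{-1/2}\sum_i\big(c^TSc-(c^T\delta_i')^2\big)$.

The sum in (A18) is a function of the data. The variable $U_n$ is independent of the data, has bounded variance, and is either zero or asymptotically normal after standardization. So for each $x>0$, both $\mathbf P(U_n\le x)$ and $\mathbf P(U_n\ge-x)$ have lower limits above $1/2$. By Markov's inequality, the conditional probability that the remainder exceeds $x$ in modulus tends to zero in probability. Hence, with probability tending to one, the conditional median of (A18) is within $2x$ of its first term. This proves the statement.

*Proof of Statement 3.* Keep $M$ as above and scale $b$ so that $s_b^2=n$. Then $|X\gamma|^2\le n$ and $|L^T\gamma|\le1$.

Apply Lemma 3 with $z=0$, linear term $\pm b$, $\bar c=c\pm\gamma$ and $\bar e=e\mp X\gamma$. In both cases $\bar y=y$, and
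$$\beta_k-\bar c=G_k(0)\big(g_k\mp(V_k^TV_k-X^TX)\gamma\big).$$
Given $\pi$, the martingale $(V_k^TV_k-X^TX)\gamma$ has independent increments $(x_i+\eta_i)\eta_i^T\gamma+\eta_ix_i^T\gamma$. As in the proof of (A4), its terminal second moment in the norm given by $D_M^{-1}$ is at most $CN^2/M$. By Doob's inequality and (A16), the bounds (A6) hold with $A=C_t$ and probability at least $1-C/t$.

The two values of $Q_k$ satisfy $Q_k^--Q_k^+=4b^TG_k(0)V_k^Ty$. Also $b^TG_0(0)X^Ty=b^Tc+\gamma^TX^Te$. Subtracting the two expansions from Lemma 3 therefore gives
$$b^TG_n(0)V^Ty-b^Tc=\sum_i\gamma^T(x_i+\eta_i)(e_i-\eta_i^Tc)+o_P(\sqrt n).$$
The real part of the sum is
$$\gamma^T\sum_i(w_i\varepsilon_i+Sc)+\sum_i\big((\gamma^T\delta_i')(c^T\delta_i')-\gamma^TSc\big).$$
The last sum, divided by $\sqrt n$, has the properties used for $U_n$ in (A18). The conditional median removes it in the same way.

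*Proof of Statement 4.* Let $H=W^TW-nS$. By (A16) and $\|\Xi'^T\Xi'-nI\|=O_P(N)$, we have $H\succeq D_M/16$ with probability tending to one.

On this event $\tilde c-c=H^{-1}g$, where $g=\sum(w_i\varepsilon_i+Sc)$. The computation for (A4) gives $\mathbf Eg^TD_M^{-1}g\le CN^2/M$. Consequently
$$\sum_i(r_i-\varepsilon_i)^2=g^TH^{-1}g+n|L^T(\tilde c-c)|^2=O_P(n\kappa^2),$$
and $RSS/n\to1$ in probability.

The lower bound on $H$ shows that $\hat q\to\infty$ in probability. We also have $\hat q=O_P(1/\kappa)$. This is immediate if $M=n$. Otherwise choose a nonrandom $\beta$ with $\beta^TS\beta=1$ and $|X\beta|^2=M$, and note that $\hat\lambda N\le\beta^TH\beta=M+O_P(\sqrt n)$.

Put $\phi(x)=\min\{|x|,(\hat q\,RSS/n)^{1/2}\}$. Then
$$\frac1n\sum_i|\phi(r_i)-\phi(\varepsilon_i)|^4\le\frac{\hat q\,RSS}{n}\cdot\frac1n\sum_i(r_i-\varepsilon_i)^2=O_P(\kappa).$$
The truncation level diverges in probability. By uniform integrability, the second and fourth empirical moments of $\phi(\varepsilon_i)$ differ from $\mathbf E\varepsilon_1^2$ and $\mathbf E\varepsilon_1^4$ by $o_P(1)$. Thus $\hat v^2-v^2\to0$ in probability.

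Condition (iv) also implies Lindeberg's condition for the variables $\varepsilon_i^2$. Statement 2 and Slutsky's lemma finish the proof of Theorem 1. ∎

## APPENDIX 2: THE OPTIMAL SEPARATION RATE

**Theorem 2.** *There are positive constants $C,\lambda_0,n_0$, depending only on $K,B,\sigma_0^2,\alpha$, such that for $n\ge n_0$, $1\le m\le n/2$ and $0\le\lambda\le\lambda_0$,*
$$C^{-1}\psi_{n,m}\,m^{-C\sqrt\lambda}\ \le\ \Delta^*(n,m,\lambda)\ \le\ C\psi_{n,m}\,m^{-\sqrt\lambda/C}.$$
*The lower bound already holds for normal errors and $S=I_m$.*

*Proof of the upper bound.* Take $a=a_0$ and $j=\max(1,\lceil T\sqrt\lambda\rceil)$. If $j\ge2$ and $s\ge\lambda$, then $T\sqrt s/j\ge1/2$. Since $|\operatorname{sinc}x|\le0.96$ for $x\ge1/2$,
$$\sup_{s\ge\lambda}sf(s)\le(j/T)^2\,0.96^{2j-2}\le C\Lambda^{-2}m^{-a\sqrt\lambda/20}.$$
This also holds for $j=1$. Insert it in (A15) and use the test (8)–(9) with the resulting rate. The proviso before (9) holds for $n\ge n_0$, because $\max_{m\le n}\psi_{n,m}\to0$.

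*Proof of the lower bound.* Rescale $y$ so that $\sigma_0=1$, and decrease $B$ so that $B\le1$. For bounded $m$, take $c=0$ and any admissible design, and compare the variances $1$ and $1+C^{-1}n^{-1/2}$. We may therefore assume that $m$ is large.

We hide the signal in many randomly oriented weak directions. That one such direction is hard to detect is familiar from spiked covariance models [23]. We compare the two hypotheses by changing one direction at a time.

*Step 1. Two laws for the variances.* Let $\epsilon$ be a small absolute constant, and put
$$k=\lceil4\log m\rceil,\qquad \beta=k^{-2}+16\lambda/\epsilon,\qquad s_+=\epsilon\sqrt{m/n},\qquad s_-=\beta s_+ .$$
For small $\lambda_0$ we have $\beta\le1/4$.

By Chebyshev's formula [24, §2.11], the best uniform approximation of $s_-/s$ on $[s_-,s_+]$ by polynomials of degree at most $k$ has error $g/2$, where
$$g=(1-\beta)\Big(\frac{1-\sqrt\beta}{1+\sqrt\beta}\Big)^k\ge\tfrac34\exp(-3k\sqrt\beta)\ge C^{-1}m^{-C\sqrt\lambda}.$$
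Decrease $\lambda_0$ so that $g\ge C^{-1}m^{-1/4}$.

By the duality between approximation and moment matching [15–17], there are probability measures $\nu_0,\nu_1$ on $[s_-,s_+]$ whose first $k$ moments agree and for which
$$\mu_0-\mu_1=g,\qquad\text{where }\ \mu_\iota=\int(s_-/s)\,d\nu_\iota .$$

*Step 2. Two priors on the model.* Let $q=\lfloor m/2\rfloor$, and let $u_1,\dots,u_q$ be a uniformly distributed orthonormal frame in $\mathbf R^m$. Under prior $\iota\in\{0,1\}$, draw $s_1,\dots,s_q$ independently from $\nu_\iota$. With $\theta=s_-\sqrt{B/q}$ and $v_0=1+Bs_-(\mu_0-g/4)$, set
$$\Sigma=s_+I+\sum_l(s_l-s_+)u_lu_l^T,\qquad c=\theta\sum_l\frac{u_l}{s_l},\qquad \sigma^2=v_0-\frac{Bs_-}q\sum_l\frac{s_-}{s_l}.$$
Draw the rows of $X$ independently from $N(0,\Sigma)$.

We always have $|c|^2\le B$ and $\sigma^2>0$. The Gaussian singular value bound gives $X^TX\succeq(ns_-/16)I\succeq\lambda NI$ with probability tending to one.

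By Chebyshev's inequality, $q^{-1}\sum s_-/s_l$ is within $g/4$ of $\mu_\iota$, except with probability $16/(qg^2)\le Cm^{-1/2}$. On this event,

$$\sigma^2\le1\ \text{ under prior }0,\qquad \sigma^2\ge1+Bs_-g/2\ \text{ under prior }1.\tag{A19}$$

The gap in (A19) is at least $C^{-1}\psi_{n,m}m^{-C\sqrt\lambda}$.

*Step 3. Changing one direction.* Given all $(u_l,s_l)$, the observations are i.i.d. centered normal vectors with
$$\mathbf{Cov}(w)=I+\Sigma,\qquad \mathbf Ewy=\theta\sum_lu_l,\qquad \mathbf Ey^2=v_0 .$$
Pass from prior 0 to prior 1 by changing the law of one $s_l$ at a time.

For the $l$th change, condition on all the other pairs $(u_{l'},s_{l'})$. Then $u=u_l$ is uniform on the unit sphere of a known subspace of dimension $d=m-q+1\ge m/2$. Let $w_\perp$ be the component of $w$ in this subspace, and put
$$\tilde y=y-\sum_{l'\ne l}\frac{\theta\,u_{l'}^Tw}{1+s_{l'}} .$$
The coordinates $u_{l'}^Tw$, $l'\neq l$, are independent of $(w_\perp,\tilde y)$, and their law does not involve $(u_l,s_l)$. They may be discarded. The variance of $\tilde y$ is at least $1/2$ and does not involve $(u_l,s_l)$ either.

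Divide $w_\perp$ by $\sqrt{1+s_+}$ and $\tilde y$ by its standard deviation. The covariance becomes $I+A$, where
$$A=\begin{pmatrix}t\,uu^T&b\,u\\ b\,u^T&0\end{pmatrix},\qquad t=\frac{s_l-s_+}{1+s_+},\qquad b^2\le2\theta^2\le\frac{6\epsilon^2}n .$$
The number $b$ is fixed by the conditioning.

Let $\mathcal L_A$ be the likelihood ratio of $N(0,I+A)^{\otimes n}$ to $N(0,I)^{\otimes n}$. For a second matrix $A'$ with parameters $(t',u')$, put $\omega=u^Tu'$. Gaussian integration and a rank-two determinant calculation give the $L^2$ inner product
$$\langle\mathcal L_A,\mathcal L_{A'}\rangle=\det(I-AA')^{-n/2}=\big[(1-b^2\omega)^2-tt'\omega^2\big]^{-n/2}.$$
Hence the squared $L^2$ distance between the two mixture likelihood ratios is $\Psi(1)$, where
$$\Psi(z)=\iint\mathbf E_\omega\big[(1-zb^2\omega)^2-z\,tt'\omega^2\big]^{-n/2}\,d(\nu_0-\nu_1)(s)\,d(\nu_0-\nu_1)(s').$$

For $|z|\le3$, the expression in brackets differs from one by at most $C\epsilon^2(1+m\omega^2)/n\le1/2$, with an absolute constant $C$. Its power is therefore analytic and bounded in modulus by $\exp(C\epsilon^2(1+m\omega^2))$. The even moments of $\sqrt d\,\omega$ are at most those of a standard normal variable, so $\mathbf E\exp(d\omega^2/4)\le\sqrt2$. For small $\epsilon$, it follows that $|\Psi(z)|\le C$ on this disc.

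The coefficient of $z^i$ in the integrand is a polynomial in $s$ of degree at most $i$. Moment matching annihilates it for $i\le k$. Schwarz's lemma now gives $\Psi(1)\le C3^{-k}\le Cm^{-4}$. Each change thus moves the law of the data by at most $Cm^{-2}$ in total variation.

*Step 4. Summing the changes.* After $q$ changes, the two laws of the data are within $C/m$ in total variation. By Step 2, each prior is concentrated on its hypothesis with probability tending to one as $m\to\infty$, uniformly in $n$ and $\lambda$.

The two worst-case error probabilities of any test at the separation (A19) therefore sum to at least $1-o(1)$. For large $m$ this exceeds $2\alpha$, which proves Theorem 2. ∎

## REFERENCES

1. Kukush A., Mandel I. Does regression approximate the influence of the covariates or just measurement errors? A model validity test. arXiv preprint, 2019.
2. Fuller W.A. Properties of some estimators for the errors-in-variables model. *Ann. Statist.* 8 (1980).
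3. Gleser L.J. Estimation in a multivariate "errors in variables" regression model: large sample results. *Ann. Statist.* 9 (1981).
4. Loh P.-L., Wainwright M.J. High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Ann. Statist.* 40 (2012).
5. Rudelson M., Zhou S. Errors-in-variables models with dependent measurements. *Electron. J. Statist.* 11 (2017).
6. Li M., Li R., Ma Y. Inference in high-dimensional linear measurement error models. arXiv:2001.10142.
7. Cui S., Guo X., Yang S., Zhang Z. Double-estimation-friendly inference for high-dimensional measurement error models with non-sparse adaptability. arXiv:2409.16463.
8. Hirshberg D.A. Least squares with error in variables. arXiv:2104.08931.
9. Dang H., Patil P., Rinaldo A. High-dimensional prediction with covariate measurement error: minimax rates and spectral instance optimality. arXiv:2612.42617.
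10. Dicker L.H. Residual variance and the signal-to-noise ratio in high-dimensional linear models. arXiv:1209.0012.
11. Kong W., Valiant G. Estimating learnability in the sublinear data regime. *NeurIPS* (2018).
12. Chang W., Kuchibhotla A.K. Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.
13. Stefanski L.A. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods* 18 (1989).
14. Novick S.J., Stefanski L.A. Corrected score estimation via complex variable simulation extrapolation. *J. Amer. Statist. Assoc.* 97 (2002).
15. Lepski O., Nemirovski A., Spokoiny V. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113 (1999).
16. Cai T.T., Low M.G. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39 (2011).
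17. Wu Y., Yang P. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47 (2019).
18. Gleser L.J., Hwang J.T. The nonexistence of $100(1-\alpha)\%$ confidence sets of finite expected diameter in errors-in-variables and related models. *Ann. Statist.* 15 (1987).
19. Ball K. Volumes of sections of cubes and related problems. *Lecture Notes in Math.* 1376 (1989).
20. Tropp J.A. The expected norm of a sum of independent random matrices: an elementary approach. *High Dimensional Probability VII* (2016).
21. Davidson K.R., Szarek S.J. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1 (2001).
22. Oliveira R.I. The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields* 166 (2016).
23. Onatski A., Moreira M.J., Hallin M. Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.* 41 (2013).
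24. Timan A.F. *Theory of Approximation of Functions of a Real Variable*. Pergamon, 1963.
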